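# Exact Neyman-Pearson Testing at Zero Average Rate by Two-Way Quantum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-rate multiterminal hypothesis testing between classical i.i.d. sources on finite alphabets is studied when the terminals exchange quantum messages over noiseless links. If the *average* message length is constrained and the two hypotheses have the same support, the centralized Neyman-Pearson test can be carried out exactly. Three messages of average length $O(\log n)$ suffice in the large deviation regime, and average length $O(\sqrt n\log^3 n)$, spread over many rounds, suffices for every threshold. For positive distributions, a single message of zero average rate cannot improve the classical Stein exponent; for a ternary example with zeros, it attains the centralized exponent.

If the length is *fixed* at $k$ qubits and the alternative is positive, no interaction or entanglement improves Watanabe's second-order expansion by more than $O(k+\log n)$. When the shared state is maximally entangled, positivity can be replaced by absolute continuity at the price of a logarithmic factor.

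## I. Introduction

Suppose that one tester sees both of the sequences $X^n$ and $Y^n$, drawn i.i.d. from either a null hypothesis $P=P_{XY}$ or an alternative $Q=Q_{XY}$. The Neyman-Pearson test accepts the null hypothesis when
$$
\frac1n\sum_{i=1}^n\Lambda(X_i,Y_i)>\tau, \tag{1}
$$
where $\Lambda=\log(P/Q)$. For vanishing type I error, the best exponent of the type II error, called the Stein exponent, is $D(P\|Q)$.

In the multiterminal problem [1], [2], the two sequences are observed at different places. Let $Q$ be positive, and let only $o(n)$ bits be sent. Han [2] and Shalaby-Papamarcou [3] showed that the Stein exponent then drops to the projected relative entropy
$$
E(P\|Q)=\min\{D(\tilde P\|Q):\tilde P_X=P_X,\ \tilde P_Y=P_Y\}. \tag{2}
$$
In particular, hypotheses with equal marginals cannot be separated with a positive exponent. For positive distributions, the trade-off between the two exponents was determined by Han-Kobayashi [4] and Han-Amari [5].

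Watanabe [6] sought a zero-rate counterpart of (1). He constructed a test based on a proxy of $\Lambda$, and proved that it is second-order optimal among schemes that use only the marginal types. He left open whether it is most powerful, and how the second-order term depends on the message size for general schemes.

The limit (2) persists under classical interaction [7]. Average length constraints and other stringent resource constraints are studied in [8], [9]. Sreekumar-Hirche-Cheng-Berta [10] consider quantum sources and non-interactive links. Among other results, they obtain a single-letter exponent when the alternative is a product state.

In this paper, we ask whether (2) is a limit of zero-rate communication itself, or only of classical communication. The sources remain classical, and the messages may be quantum. Classically, it does not matter for the Stein exponent whether zero rate refers to the maximal or to the average length. For quantum messages this distinction decides the answer. For positive $P$ and $Q$, the Stein exponents are as follows, with or without shared entanglement.

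| Messages | Fixed length $o(n)$ | Average length $o(n)$ |
|---|---|---|
| Classical, any number | $E(P\Vert Q)$ | $E(P\Vert Q)$ |
| Quantum, one message | $E(P\Vert Q)$ | $E(P\Vert Q)$ |
| Quantum, two-way | $E(P\Vert Q)$ | $D(P\Vert Q)$ |

Our first main result, Theorem 1, is stronger than the last entry. When $P$ and $Q$ have the same support, the terminals reproduce the decision of (1) on every input, with probability one, at zero average rate. The scheme superposes a short message and a long message of small amplitude. The long message cancels, by interference, the false acceptances of the short one.

Our second main result, Theorem 3, concerns fixed length. For positive $Q$, every $k$-qubit scheme with type I error at most $\varepsilon$ has type II error $\beta$ satisfying
$$
-\log\beta\le nE(P\|Q)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(k+\log n),
$$
where $V$ is the variance identified in [6]. The order $k$ is attained unless $E(P\|Q)=D(P\|Q)$. This determines the order of the dependence on the message size, for classical and quantum schemes alike. We also treat every pair $P\ll Q$, with an additional logarithmic factor, when the shared state is maximally entangled or absent.

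Several ingredients come from other areas.

- Quantum messages of indeterminate length are treated in [11]. In query complexity, Belovs-Yolcu [12] showed that exactness is essentially free when queries are charged by their squared amplitude; this is the closest precedent of Theorem 1. Our correction term resembles the debiasing of estimators in [13].
- The fixed-length converse starts from the known reduction of communication to postselection [14].
- For positive distributions, the converse rests on an operator analogue of the set-hitting consequence of reverse hypercontractivity [15]. We prove it by iterating a conditional independence argument in the spirit of [16].
- Distributions with zeros lead to a question related to same-set hitting [17]. There we combine the rank method for Sperner capacity [18] with the study of an acceptance probability as a polynomial, as in [19].

Section II formulates the problem, and Section III presents the testing scheme. Section IV treats one-way schemes, and Section V gives the ternary example. Section VI proves the inequalities that are used for fixed-length schemes in Sections VII and VIII. Section IX concludes.

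## II. Problem Formulation

### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite, and all Hilbert spaces are finite dimensional. Logarithms are natural, and $\Phi$ is the standard normal distribution function. We assume throughout that $P\ll Q$, that $P_X$ and $P_Y$ are positive, and that $n\ge2$.

Sequences are written $\boldsymbol x,\boldsymbol y$, and $P^n[w]$ is the expectation of $w(X^n,Y^n)$ under $P^n$. The Hamming weight of $d$ is $|d|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distributions and on other fixed parameters, but not on $n$, the message length, or the dimension of any register.

### B. Testing with Quantum Messages

Alice observes $X^n$ and Bob observes $Y^n$. They may share a state that is independent of the observations, which we take to be pure. They apply local quantum operations that depend on their observations, and they exchange registers. Finally, one of them outputs $\mathsf H_0$ or $\mathsf H_1$.

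If $a(\boldsymbol x,\boldsymbol y)$ is the probability of the output $\mathsf H_0$, the two error probabilities are
$$
\alpha=1-P^n[a],\qquad \beta=Q^n[a].
$$
The two-encoder schemes of [2], [6] are included, since Bob can play the decoder.

A *$k$-qubit scheme* sends at most $k$ qubits in total, according to a fixed schedule.

In a *variable-length scheme*, a message register has an orthonormal basis $|m\rangle$ indexed by nonempty binary strings. Its length operator is $\hat\ell=\sum_m\operatorname{len}(m)|m\rangle\langle m|$. The length is not measured during transmission. The *average length* of the scheme is the sum of the expectations of $\hat\ell$ over the messages sent. A scheme may end early by a classical stop signal, which is counted as a message.

If each time slot is either empty or carries one polarized photon, the average length is the mean number of photons.

**Remark 1.** Let a classical scheme have average length $\bar k=o(n)$ under $P$. Stop it and output $\mathsf H_1$ once it has used $\sqrt{n\bar k}$ bits. This adds $o(1)$ to $\alpha$ and does not increase $\beta$. Hence the two notions of zero rate give the same classical Stein exponent.

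### C. Projection

Let $P^*$ be the minimizer in (2), and let $\mathcal S$ be its support. By Csiszár's theorem [20], $\mathcal S$ contains the support of every $\tilde P\ll Q$ with marginals $P_X,P_Y$. Moreover, there is a function $\jmath(x,y)=a_1(x)+a_2(y)$ such that
$$
P^*=Q\,e^{\jmath}\ \text{ on }\mathcal S. \tag{3}
$$
In particular $P\ll P^*$, and $P^*$ is positive if $Q$ is positive. We write
$$
E=E(P\|Q)=\mathsf E_P[\jmath],\qquad V=\mathsf{Var}_P[\jmath].
$$

## III. Neyman-Pearson Testing Scheme of Zero Average Rate

In this section, $\Lambda$ is an arbitrary real function on $\mathcal X\times\mathcal Y$, and
$$
S=S(\boldsymbol x,\boldsymbol y)=\frac1n\sum_{i=1}^n\Lambda(x_i,y_i)-\tau .
$$
We call a scheme *exact* if, on every input and with probability one, it outputs $\mathsf H_0$ when $S>0$ and $\mathsf H_1$ when $S\le0$.

**Theorem 1.** The following variable-length schemes exist. None of them uses a shared state.

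(a) For $0<\gamma\le1$, there is a two-message scheme whose average length is at most $C\gamma^{-2}\log n$ on every input. It never accepts when $S\le0$, and it accepts with probability at least $1-2/n$ when $S\ge\gamma$.

(b) For fixed $\tau\notin\{\mathsf E_P[\Lambda],\mathsf E_Q[\Lambda]\}$, there is an exact three-message scheme with average length $O(\log n)$ under both hypotheses. Its maximal length is $O(n)$.

(c) Suppose that $\Lambda$ has positive variance under both hypotheses. For every $\tau$, there is an exact scheme with average length $O(\sqrt n\log^3n)$ under both hypotheses, uniformly in $\tau$.

The basic observation is that one round trip converts the mean of a *signed* classical statistic into an amplitude.

**Lemma 1.** Let $M\sim p(\cdot|\boldsymbol x)$ be a random binary string, and let $g(m,\boldsymbol y)\in[-1,1]$. There is a two-message scheme of average length $2\mathsf E[\operatorname{len}(M)]+1$ in which Alice accepts with probability $(\mathsf E[g(M,\boldsymbol y)])^2$.

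*Proof.* Alice sends $\sum_m\sqrt{p(m|\boldsymbol x)}\,|m\rangle$. Bob applies the isometry
$$
|m\rangle\mapsto g(m,\boldsymbol y)|m0\rangle+\sqrt{1-g(m,\boldsymbol y)^2}\,|m1\rangle
$$
and returns the register. Alice measures the projection onto $\sum_m\sqrt{p(m|\boldsymbol x)}\,|m0\rangle$. The amplitude of this outcome is $\sum_mp(m|\boldsymbol x)g(m,\boldsymbol y)$. ∎

### A. Proof of Theorem 1(a)

Put $\delta=1/n$. Call a tuple of $r$ indices *bad* for an input if the mean of $\Lambda$ over the tuple differs from the mean over all indices by at least $\gamma/2$. For $r=\lceil C\gamma^{-2}\log n\rceil$, Hoeffding's inequality shows that a uniformly random tuple is bad with probability at most $\delta/2$.

As in Newman's argument [21], draw a list of $J=\lceil Cn^3\rceil$ independent tuples. For a given input, the fraction of bad tuples exceeds $\delta$ with probability at most
$$
e^{-J\delta^2/2}<(|\mathcal X||\mathcal Y|)^{-n}.
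$$
We can therefore fix a list in which this fraction is at most $\delta$ for every input.

We apply Lemma 1 to the following message, whose first bit indicates its kind.

- With probability $1-\delta$, it consists of a uniformly chosen position in the list and Alice's symbols on that tuple. Bob sets $g=1$ if the mean of $\Lambda$ over the tuple exceeds $\tau+\gamma/2$, and $g=0$ otherwise.
- With probability $\delta$, it is the whole sequence $\boldsymbol x$.

Let $\pi=\pi(\boldsymbol x,\boldsymbol y)$ be the fraction of tuples that give $g=1$. Then
$$
\pi\le\delta\ \text{ if }S\le0,\qquad \pi\ge1-\delta\ \text{ if }S\ge\gamma . \tag{4}
$$
From a message of the second kind, Bob can compute both $S$ and $\pi$. He sets $g$ equal to
$$
g_{\rm long}=\begin{cases}-(1-\delta)\pi/\delta,& S\le0,\\ 1,& S>0.\end{cases} \tag{5}
$$
By (4), $|g_{\rm long}|\le1$. The acceptance amplitude is
$$
(1-\delta)\pi+\delta g_{\rm long}. \tag{6}
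$$
It is exactly zero if $S\le0$, and at least $1-\delta$ if $S\ge\gamma$. The expected length of the message is $O(\log J+r+\delta n)$. ∎

### B. Proof of Theorem 1(b)

An acceptance in (a) certifies that $S>0$. Reversing the inequalities gives a second procedure, which never succeeds when $S>0$ and succeeds with probability at least $1-2/n$ when $S\le-\gamma$.

Run the two procedures in parallel. The first bit of each string determines its length, so the two registers can be concatenated coherently. If either procedure succeeds, Alice sends the certified decision. Otherwise she sends $\boldsymbol x$, and Bob evaluates $S$. This scheme is exact.

Fix $\gamma$ so that both means of $\Lambda$ are at distance at least $2\gamma$ from $\tau$. Under either hypothesis, the third message is long with probability at most $2/n+2e^{-cn}$. Its contribution to the average length is $O(1)$. ∎

### C. Proof of Theorem 1(c)

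We first show that, with more rounds, the cost in (a) can be replaced by $O(\gamma^{-1}\log^2n)$. By rescaling, assume $0\le\Lambda\le1$.

Let Alice hold an index register $|i\rangle$ and a target qubit. She appends $x_i$ and sends these registers. Bob applies to the target a rotation that takes $|0\rangle$ to
$$
\sqrt{1-\Lambda(x_i,y_i)}\,|0\rangle+\sqrt{\Lambda(x_i,y_i)}\,|1\rangle .
$$
He returns the registers, and Alice erases $x_i$. This unitary, its inverse and their controlled versions each cost $O(\log n)$ qubits, and Bob retains nothing [22].

With a uniform superposition of indices, the target equals $1$ with probability $S+\tau$. Amplitude estimation [23] estimates such a probability to within $O(1/T)$ using $T$ calls, with success probability at least $0.8$. Take the median of $O(\log n)$ runs and compare it with $\tau+\gamma/2$. This gives a unitary $W$ on Alice's registers and a projection $\Pi$ such that
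$$
\pi=\langle0|W^\dagger\Pi W|0\rangle
$$
satisfies (4). The cost of $W$ is $O(\gamma^{-1}\log^2n)$.

Alice now prepares a control qubit $\sqrt{1-\delta}\,|0\rangle+\sqrt\delta\,|1\rangle$ and proceeds as follows.

1. Controlled on $0$, she applies $W$, flips a flag qubit on the range of $I-\Pi$, and applies $W^\dagger$.
2. She sends the string $0$ if the control is $0$, and the string $1\boldsymbol x$ otherwise. Bob appends a qubit as in Lemma 1, using $g=1$ and $g=g_{\rm long}$, respectively. He returns the register, and she erases the string.
3. She tests whether all her registers are in their initial state and the appended qubit is $|0\rangle$.

The amplitude of success is again (6), and step 2 has average length $O(1)$. The reversed procedure is obtained in the same way.

Run both procedures with $\gamma_j=2^{-j}$ for $j=0,1,\ldots,\lceil\log_2n\rceil$, and stop at the first certificate. If none is obtained, Alice sends $\boldsymbol x$. This scheme is exact.

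Since $\gamma_j\ge1/(2n)$, the Berry-Esseen theorem shows that the scheme continues beyond stage $j$ with probability at most
$$
\Pr(|S|<\gamma_j)+2/n\le C\gamma_j\sqrt n .
$$
The next stage, or the final transmission, costs $O(\gamma_j^{-1}\log^2n)$. Summing over $j$ completes the proof. ∎

### D. Error Probabilities

**Corollary 1.**

(i) For every $P\ll Q$, two messages of average length $o(n)$ attain the Stein exponent $D(P\|Q)$.

(ii) Let $P\ne Q$ have the same support. Every pair $(\alpha,\beta)$ of the centralized Neyman-Pearson test is attained exactly with average length $O(\sqrt n\log^3n)$. For fixed $\tau\in(-D(Q\|P),D(P\|Q))$, three messages of average length $O(\log n)$ suffice.

*Proof.* For (i), take $\Lambda=\log(P/Q)$ on the support of $P$, and $\Lambda=-K$ elsewhere. Apply Theorem 1(a) with $\tau=D(P\|Q)-2\gamma$. Then $\alpha\to0$, and Markov's inequality gives $\beta\le e^{-n\tau}(1+e^{-K})^n$. Let $K\to\infty$ and $\gamma\to0$ sufficiently slowly.

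For (ii), take $\Lambda=\log(P/Q)$ on the common support, where it is not constant, and apply parts (b) and (c). Randomization at a tie is a random choice between two thresholds. ∎

## IV. One-Way Schemes

For positive distributions, the returning message in Lemma 1 is indispensable. The following theorem also covers two encoders that report to a decoder.

**Theorem 2.** Let $P$ and $Q$ be positive. Suppose that the terminals share an arbitrary state, that Alice sends one message of average length $\bar k$ under $P$, and that Bob decides. Then
$$
(1-\alpha)\log(1/\beta)\le nE+C\big(\bar k+\sqrt{n\bar k}\big).
$$
In particular, the Stein exponent at zero average rate is $E$.

*Proof.* Let $\mathsf B$ consist of the message $\mathsf M$ and Bob's part $\mathsf B_0$ of the shared state. All mutual informations are computed under $P$. Since $\mathsf B_0$ is independent of $X^n$ and $\operatorname{tr}4^{-\hat\ell}\le1$,
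$$
\chi:=I(X^n;\mathsf B)=I(X^n;\mathsf M|\mathsf B_0)\le2H(\mathsf M)\le2\bar k\log4 .
$$

We replace the coordinates one at a time; related auxiliary variables appear in the classical converse of [24]. Put $U_j=(Y_{<j},X_{>j},\mathsf B)$ and $I_j=I(X_j;U_j)$. By independence of the samples and the chain rule,
$$
\sum_j\big[I_j-I(Y_j;U_j)\big]=I(X^n;\mathsf B)-I(Y^n;\mathsf B)\le\chi .
$$
Since $P$ is positive, $P_{Y|X}$ is a mixture that contains the constant channel $P_Y$ with some weight $\eta>0$. Convexity and data processing give $I(Y_j;U_j)\le(1-\eta)I_j$. Hence
$$
\sum_jI_j\le\chi/\eta . \tag{7}
$$

Let $\mu_j$ and $\omega_j$ be the states of $(Y_{\le j},X_{>j},\mathsf B)$ under $P$ and $Q$. Let $\mu_j^*$ be obtained from $\mu_{j-1}$ by passing $X_j$ through $P^*_{Y|X}$. We have $D(\mu_0\|\omega_0)=nD(P_X\|Q_X)$, and data processing gives
$$
D(\mu_j^*\|\omega_j)\le D(\mu_{j-1}\|\omega_{j-1})+D(P^*_{Y|X}\|Q_{Y|X}|P_X). \tag{8}
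$$

The states $\mu_j$ and $\mu_j^*$ have the same marginal on $Y_j$ and the same marginal on $U_j$. Therefore
$$
H(\mu_j^*)-H(\mu_j)\le I(Y_j;U_j)\le I_j .
$$
The two states would coincide if $X_j$ were independent of $U_j$. Thus Pinsker's inequality gives $\|\mu_j-\mu_j^*\|_1\le2\sqrt{2I_j}$.

Write $\omega_j=\sum_y|y\rangle\langle y|\otimes\omega_{j,y}$ and $\bar\omega=\sum_y\omega_{j,y}$. With $v=\min Q_{Y|X}>0$, we have $v\bar\omega\le\omega_{j,y}\le\bar\omega$. By operator monotonicity of the logarithm,
$$
\|\log\omega_{j,y}-\log\bar\omega\|_\infty\le\log(1/v)
$$
on the support of $\bar\omega$, which carries all the states involved. Moreover, $\operatorname{tr}[(\mu_j-\mu_j^*)(I\otimes\log\bar\omega)]=0$. It follows that
$$
D(\mu_j\|\omega_j)\le D(\mu_j^*\|\omega_j)+I_j+2\sqrt{2I_j}\log(1/v). \tag{9}
$$

Summing (8) and (9), and using (7), we obtain $D(\mu_n\|\omega_n)\le nE+C(\chi+\sqrt{n\chi})$. Finally, data processing through Bob's measurement gives $(1-\alpha)\log(1/\beta)\le D(\mu_n\|\omega_n)+\log2$. The exponent $E$ is achievable by [2]. ∎

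## V. Example

Positivity cannot be dropped from Theorem 2. Let $X$ be uniform on $\mathbb Z_3$. Under $P$, let $Y=X$. Under $Q$, let $Y=X+Z$, where $Z\in\{0,1\}$ is an independent Bernoulli$(q)$ variable and $0<q<1$. Then $E=0$ and $D(P\|Q)=-\log(1-q)$.

**Proposition 1.** For this pair, one quantum message of average length $o(n)$, without a shared state, attains $\alpha\to0$ and $\beta\le(1-q)^n$.

The message is a weighted quantum fingerprint [25]. Its weights are a small perturbation of a distribution of the form "bounded independence plus noise" [26].

*Proof.* Let $\zeta=e^{2\pi i/3}$, and let $\mathcal D$ be the triangle with vertices $1,\zeta,\zeta^2$. For a function $b$ on $\mathbb Z_3^n$, put $\hat b(d)=\sum_\xi b(\xi)\zeta^{\xi\cdot d}$.

For $\lambda\in\mathcal D$, let $p_\lambda$ be the distribution on $\mathbb Z_3$ given by the barycentric coordinates of $\lambda$. Then $\widehat{p_\lambda^n}(d)=\lambda^{|d|}$ for $d\in\{0,1\}^n$.

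Fix $\lambda_0\in(0,1)$, and put $t=\lceil\sqrt n\rceil$. Map the interior of $\mathcal D$ conformally onto the unit disc, fixing $0$, and let $\theta<1$ be the modulus of the image of $\lambda_0$. By the Schwarz lemma, every polynomial $f$ that vanishes to order $t$ at $0$ satisfies
$$
|f(\lambda_0)|\le\theta^t\max_{\mathcal D}|f| .
$$
The Hahn-Banach and Riesz theorems therefore give a complex measure $m$ on $\mathcal D$, of total variation at most $\theta^t$, with $\int\lambda^j\,dm=\lambda_0^j$ for all $j\ge t$.

By the Gilbert-Varshamov bound, there is a subspace of $\mathbb Z_3^n$ of dimension $O(t\log n)$ whose dual has minimum distance at least $t$. Let $u$ be the uniform distribution on this subspace, and define the convolutions
$$
\nu_0=u*p_{\lambda_0}^n,\qquad b=\nu_0-u*\int p_\lambda^n\,dm .
$$
Then $\hat b(d)=0$ for every nonzero $d\in\{0,1\}^n$. Indeed, $\hat u(d)=0$ if $|d|<t$, and the two terms cancel if $|d|\ge t$.

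We also have $\|b-\nu_0\|_1\le\theta^t\to0$. By continuity of entropy, the distribution $\nu=|b|/\|b\|_1$ satisfies $H(\nu)\le nH(p_{\lambda_0})+o(n)$.

Alice sends $\sum_\xi\sqrt{\nu(\xi)}\,\zeta^{-\xi\cdot\boldsymbol x}|\xi\rangle$, with $\xi$ written in an optimal prefix code for $\nu$. Bob measures the projection onto
$$
\sum_\xi\sqrt{\nu(\xi)}\,e^{-i\arg b(\xi)}\zeta^{-\xi\cdot\boldsymbol y}|\xi\rangle .
$$
The acceptance amplitude is $\hat b(\boldsymbol y-\boldsymbol x)/\|b\|_1$. It tends to one when $\boldsymbol y=\boldsymbol x$, and it vanishes on the rest of the support of $Q^n$.

Since $H(p_{\lambda_0})\to0$ as $\lambda_0\to1$, letting $\lambda_0\to1$ sufficiently slowly gives the claim. ∎

## VI. Inequalities for Quantum Rectangles

We now prepare the converse for fixed length. A *quantum rectangle* is a function of the form
$$
w(\boldsymbol x,\boldsymbol y)=\langle\psi|A_{\boldsymbol x}\otimes B_{\boldsymbol y}|\psi\rangle,\qquad 0\le A_{\boldsymbol x},B_{\boldsymbol y}\le I,
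$$
where $\psi$ is a unit vector. We call it *tracial* if $\psi$ is maximally entangled. In that case, after transposing $B_{\boldsymbol y}$, it is the normalized trace of $A_{\boldsymbol x}B_{\boldsymbol y}$.

Both classes are closed under local substitutions of the inputs, and under multiplication by the indicator of a product set.

**Lemma 2** (cf. [14]). The acceptance probability of a $k$-qubit scheme is $4^kw$ for a quantum rectangle $w$. If the shared state is maximally entangled or absent, $w$ can be taken tracial.

*Proof.* Replace each transmission by teleportation through a new EPR pair, but neither send nor apply the correction. Each Bell measurement has the trivial outcome with probability $1/4$, and in that case the qubit is transferred exactly.

All operations are now local. The event that all $k$ outcomes are trivial and the output is $\mathsf H_0$ is the intersection of two local events. Its probability is $4^{-k}a$. ∎

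### A. Positive Distributions

**Lemma 3.** For every pair of finite random variables $(U,U')$ and every quantum rectangle $w$ on their alphabets,
$$
(P_U\times P_{U'})[w]\ge\big(P_{UU'}[w]/9\big)^3 .
$$

*Proof.* Let $\bar A=\mathsf E[A_U]$ and $\bar B=\mathsf E[B_{U'}]$, so that the left side is $b=\langle\psi|\bar A\otimes\bar B|\psi\rangle$. For $\delta>0$, let $\Pi$ and $\Gamma$ be the spectral projections of $\bar A$ and $\bar B$ onto the eigenvalues above $\delta$.

Consider the seminorm $N(\phi)=(\mathsf E\langle\phi|A_U\otimes B_{U'}|\phi\rangle)^{1/2}$ and the decomposition
$$
\psi=(\Pi\otimes\Gamma)\psi+(\Pi^\perp\otimes I)\psi+(\Pi\otimes\Gamma^\perp)\psi .
$$
Since $\Pi\otimes\Gamma\le\delta^{-2}\bar A\otimes\bar B$, the first term has seminorm at most $\sqrt b/\delta$. The operator $\mathsf E[A_U\otimes B_{U'}]$ is bounded by both $\bar A\otimes I$ and $I\otimes\bar B$, so each of the other terms has seminorm at most $\sqrt\delta$.

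Thus $N(\psi)\le\sqrt b/\delta+2\sqrt\delta$. The infimum over $\delta$ is $3b^{1/6}$. ∎

**Proposition 2.** Let $P'$ be positive and have the same marginals as $P$. For every $n$ and every quantum rectangle $w$,
$$
P'^n[w]\ge\big(P^n[w]/27\big)^C .
$$

*Proof.* Put $M=P_X\times P_Y$, and fix $\eta\in(0,1)$ with $P'\ge\eta M$. Choose an integer $J$ so large that
$$
R=M+\frac{M-P'}{J\eta}
$$
is nonnegative. Then $R$ is a distribution with marginals $P_X,P_Y$.

Let $P_j=P'+(j/J)(M-P')$ for $0\le j\le J$. Since $P_j\ge\eta M$, for each $j<J$ there is a distribution $G_j$ such that
$$
P_j=(1-\eta)G_j+\eta M,\qquad P_{j+1}=(1-\eta)G_j+\eta R .
$$

Condition on the set of coordinates drawn from $G_j$, and on the samples at those coordinates. Lemma 3 applies to the remaining coordinates. Averaging by Jensen's inequality, we get
$$
P_j^n[w]/27\ge\big(P_{j+1}^n[w]/27\big)^3 .
$$
Lemma 3 also gives $M^n[w]/27\ge(P^n[w]/27)^3$. Since $P_0=P'$ and $P_J=M$, the claim holds with $C=3^{J+1}$. ∎

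### B. Distributions with Zeros

If $P'$ has zeros, it contains no multiple of $P_X\times P_Y$, and the preceding proof cannot start. We use the following rank inequality instead.

**Lemma 4.** Let $N\ge2$, and let $w$ be a tracial rectangle on $\mathbb Z_N^L\times\mathbb Z_N^L$. For $d\in\{0,1\}^L$, let $w_d$ be the mean of $w(u,u+d)$ over uniform $u$. Then
$$
w_0\le e^{-L/(8N)}+4^L\sum_{|d|\ge L/(2N)}w_d .
$$

*Proof.* Let $s=\lceil L/(2N)\rceil$, and consider the multilinear polynomial
$$
F(z)=\sum_{T\subseteq\{1,\ldots,L\}:\,|T|<s}\ \prod_{i\in T}z_i\prod_{i\notin T}(1-z_i).
$$
The corresponding sum over all $T$ equals one. Hence
$$
F(z)=1+\sum_{|d|\ge s}c_dz^d,\qquad |c_d|\le2^L .
$$
Also, $F(z)=0$ whenever at least $s$ coordinates of $z$ equal one.

Let $U^d$ be the shift matrix with ones at the positions $(u,u+d)$, and put $F(U)=I+\sum_dc_dU^d$. Its eigenvalues are the values of $F$ on $L$-tuples of $N$th roots of unity. By the Chernoff bound, the fraction of nonzero eigenvalues is at most
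$$
\Pr\big(\mathrm{Bin}(L,1/N)<s\big)\le e^{-L/(8N)} .
$$

Define the contractions $\mathbf A=\bigoplus_uA_u^{1/2}$ and $\mathbf B=\bigoplus_uB_u^{1/2}$, and put
$$
K_d=\mathbf A(U^d\otimes I)\mathbf B,\qquad K=\mathbf A(F(U)\otimes I)\mathbf B .
$$
Let $\|\cdot\|$ be the Hilbert-Schmidt norm for the normalized trace. Then $\|K_d\|^2=w_d$. The matrices $K_d$ occupy disjoint blocks, so they are orthogonal.

Let $\Pi$ project onto the range of $K$. Its normalized trace is at most $e^{-L/(8N)}$, and $K_0$ is a contraction. Therefore
$$
w_0=\|\Pi K_0\|^2+\|\Pi^\perp(K_0-K)\|^2\le e^{-L/(8N)}+\sum_{|d|\ge s}c_d^2w_d .\qquad∎
$$

We also need a standard estimate from potential theory, which is proved in the Appendix.

**Lemma 5.** Let $\Omega\subset\mathbb C$ be a bounded convex domain, and let $\mathcal J\subset\Omega$ be a compact real interval. Let $h$ be a polynomial with $|h|\le1$ on $\Omega$, and let $t_0\in\mathcal J$. Every subinterval of $\mathcal J$ of length $\delta\in(0,1]$ contains a point $t$ with
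$$
\log\frac1{|h(t)|}\le C\log\frac e\delta\cdot\log\frac1{|h(t_0)|},
$$
where $C$ depends only on $\Omega$ and $\mathcal J$.

**Proposition 3.** Let $P\ll P'$ have the same marginals. If $w$ is a tracial rectangle with $P^n[w]\ge e^{-\ell}$, where $\ell\ge1$, then
$$
P'^n[w]\ge\exp\{-C\ell\log(2+n/\ell)\}.
$$

*Proof.* Write $P'=(1-q)P+qR$ with $0<q<1$, where $R$ is a distribution with the same marginals. If $\ell\ge n$, the bound $P'\ge(1-q)P$ suffices. Assume $\ell<n$, and consider the polynomial
$$
h(t)=\big((1-t)P+tR\big)^n[w].
$$
We know that $h(0)\ge e^{-\ell}$, and we must bound $h(q)$ from below.

*Step 1: reduction to a cycle.* On the disjoint union of $\mathcal X$ and $\mathcal Y$, give the arc $y\to x$ weight $P(x,y)$ and the arc $x\to y$ weight $R(x,y)$. Since the marginals agree, this is a circulation. Decompose it into weighted directed cycles
$$
y_0\to x_0\to y_1\to\cdots\to x_{s-1}\to y_0 .
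$$
Choose a cycle with probability equal to $s$ times its weight; these probabilities sum to one. Extend its indices periodically to $\mathbb Z_N$, where $N\ge2$ is a common multiple of all the values of $s$. For uniform $u\in\mathbb Z_N$, we then have $(x_u,y_u)\sim P$ and $(x_u,y_{u+1})\sim R$.

Make this choice independently at each coordinate and substitute it into $w$. We obtain a random tracial rectangle $w'$ on $\mathbb Z_N^n\times\mathbb Z_N^n$ such that
$$
h(t)=\mathsf E\,w'(u,u+Z), \tag{10}
$$
where $u$ is uniform and $Z$ has independent Bernoulli$(t)$ coordinates.

*Step 2: leaving the endpoint.* Put $L=\lceil8N(\ell+1)\rceil$. Give each of the $n$ coordinates an independent uniform label in $\{1,\ldots,2L\}$, and let $e_j$ be the indicator vector of label $j$. Apply Lemma 4 to the rectangle
$$
(v,v')\mapsto w'\Big(u+\sum_{j\le L}v_je_j,\ u+\sum_{j\le L}v'_je_j\Big),
$$
and average over $w'$, $u$ and the labels. The vector $\sum_jd_je_j$ has independent Bernoulli$(|d|/(2L))$ coordinates. Thus (10) gives
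$$
e^{-\ell}\le e^{-\ell-1}+8^L\max_{1/(4N)\le t\le1/2}h(t).
$$
Hence $h(t_0)\ge e^{-C\ell}$ for some $t_0\in[1/(4N),1/2]$.

*Step 3: analytic continuation.* Let $\Omega$ be the set of complex $t$ such that $|1-t+t\zeta|<1$ for every $N$th root of unity $\zeta\ne1$. It is a finite intersection of open discs, and it contains $(0,1)$.

Let $U$ be the shift on $\mathbb Z_N$. For $t\in\Omega$, the normal operator $T_t=(1-t)I+tU$ is a contraction. By (10), $h(t)$ is an average of inner products $\langle A,T_t^{\otimes n}B\rangle$ of matrix-valued functions on $\mathbb Z_N^n$. Their $L^2$ norms, for the uniform measure and the normalized trace, are at most one. Therefore $|h|\le1$ on $\Omega$.

Apply Lemma 5 with a fixed interval $\mathcal J\subset(0,1)$ that contains $[1/(4N),1/2]$ and $[q/2,q]$. With $\delta=q\ell/(2n)$, it gives a point $t\in[q-\delta,q]$ at which
$$
h(t)\ge\exp\{-C\ell\log(2+n/\ell)\}.
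$$
Finally, $(1-t)P+tR\le(1+\delta/(1-q))P'$. Hence $h(t)\le e^{C\ell}h(q)$, which proves the claim. ∎

## VII. Second-Order Analysis of Fixed-Length Schemes

Fix $0<\varepsilon<1$, and put
$$
b_n=nE+\sqrt{nV}\,\Phi^{-1}(\varepsilon),\qquad \kappa=k+\log n .
$$

**Theorem 3.** Let $P\ll Q$. There are constants $c,C$ such that the following hold for all sufficiently large $n$.

(a) If $Q$ is positive, every $k$-qubit scheme with $\alpha\le\varepsilon$, with any shared state and any number of rounds, satisfies
$$
-\log\beta\le b_n+C\kappa .
$$

(b) Without positivity, every $k$-qubit scheme with $\alpha\le\varepsilon$ whose shared state is maximally entangled or absent satisfies
$$
-\log\beta\le b_n+C\kappa\log(2+n/\kappa).
$$

(c) For $C\log n\le k\le n$, there is a classical one-way scheme of $k$ bits with $\alpha\le\varepsilon$ and $-\log\beta\ge b_n-C$. If $E<D(P\|Q)$, there is one with $-\log\beta\ge b_n+ck$.

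In the settings of both (a) and (b), the zero-rate Stein exponent is therefore $E$, and the strong converse holds.

Suppose that $Q$ is positive, $E<D(P\|Q)$ and $C\log n\le k\le n$. Then the optimum of $-\log\beta$ is $b_n+\Theta(k)$. In this range, the second-order term of [6] remains optimal precisely when $k=o(\sqrt n)$.

### A. Proof of Achievability of Theorem 3

We adapt the test of [6]. Every distribution $\tilde P\ll Q$ with marginals $P_X,P_Y$ is supported in $\mathcal S$. By linear programming duality, there is a function $\varphi(x,y)=\varphi_1(x)+\varphi_2(y)$ such that $\varphi\ge\mathbf 1_{\mathcal S^c}$ on the support of $Q$ and $\mathsf E_{P^*}[\varphi]=0$. In particular, $\varphi$ vanishes on $\mathcal S$.

Alice sends her type. Bob accepts if
$$
\sum_i\varphi(X_i,Y_i)=0\quad\text{and}\quad\sum_i\jmath(X_i,Y_i)\ge b_n-C .
$$
Both sums are determined by the marginal types. The first condition always holds under $P$, and under $Q$ it forces every pair into $\mathcal S$. Thus (3) gives $\beta\le e^{-b_n+C}$.

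For large $C$, the Berry-Esseen theorem gives $\alpha\le\varepsilon-1/n$. If $V=0$, then $\alpha=0$.

Now suppose that $\Delta=D(P\|Q)-E>0$. Alice sends her first $m=\lfloor c_0k\rfloor$ symbols and the type of the others. Here $c_0$ is so small that $m\le n/2$ and the message fits into $k$ bits.

Bob applies the preceding test to the last $n-m$ samples. He also requires the log-likelihood ratio of the first $m$ samples to be at least $m(E+\Delta/2)$. Under $P$, this requirement fails with probability at most $e^{-cm}\le1/n$. Hence $\alpha\le\varepsilon$, and
$$
-\log\beta\ge b_{n-m}-C+m(E+\Delta/2)\ge b_n+m\Delta/2-Cm/\sqrt n-C .
$$
For large $n$, this is at least $b_n+ck$. ∎

### B. Proof of Converse of Theorem 3

Let $\mathcal G$ be the event $\sum_i\jmath(X_i,Y_i)\le b_n+C$. For large $C$, the Berry-Esseen theorem gives $P^n(\mathcal G)\ge\varepsilon+n^{-1/2}$; this is immediate if $V=0$. Consequently,
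$$
P^n[a\mathbf 1_{\mathcal G}]\ge n^{-1/2}.
$$

Since $\jmath$ is additive, $\mathcal G$ is a union of at most $(n+1)^{|\mathcal X|+|\mathcal Y|}$ products of marginal type classes. Choose the product $\mathcal T$ with the largest contribution, and put $w=4^{-k}a\mathbf 1_{\mathcal T}$. By Lemma 2, $w$ is a quantum rectangle, and it is tracial in case (b). It satisfies
$$
P^n[w]\ge4^{-k}n^{-1/2}(n+1)^{-|\mathcal X|-|\mathcal Y|}\ge e^{-C\kappa}.
$$

By (3), $Q\ge P^*e^{-\jmath}$ everywhere. Since $w$ is supported in $\mathcal G$,
$$
\beta\ge Q^n[w]\ge e^{-b_n-C}\,P^{*n}[w].
$$
The distributions $P\ll P^*$ have the same marginals. Proposition 2 now gives (a), and Proposition 3 gives (b). ∎

## VIII. Large Deviation Regime

For positive distributions, Corollary 1 attains the centralized trade-off of exponents at zero average rate. With fixed length, the trade-off of Han-Kobayashi cannot be improved.

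**Theorem 4.** Let $P$ and $Q$ be positive, and let $0<r\le E(Q\|P)$. Consider $o(n)$-qubit schemes, with arbitrary shared states and interaction, whose type I exponent is at least $r$. Their optimal type II exponent is
$$
F(r)=\min\{E(\tilde P\|Q):D(\tilde P\|P)\le r\}.
$$

*Proof.* Achievability is classical [4], [6]. For the converse, let $\tilde P$ be a minimizer, and put $P_\lambda=(1-\lambda)\tilde P+\lambda P$ for $0<\lambda<1$. This distribution is positive, and $D(P_\lambda\|P)\le(1-\lambda)r$.

Let $\alpha_\lambda$ be the rejection probability under $P_\lambda$. Data processing gives
$$
\alpha_\lambda\log(1/\alpha)\le nD(P_\lambda\|P)+\log2,
$$
so $\limsup_n\alpha_\lambda\le1-\lambda$.

Theorem 3(a), with null hypothesis $P_\lambda$, bounds the type II exponent by $E(P_\lambda\|Q)$. By convexity of $E(\cdot\|Q)$ [6, Lemma 1], this is at most $(1-\lambda)F(r)+\lambda E$. Let $\lambda\to0$. ∎

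## IX. Conclusion and Discussion

For hypotheses with a common support, we showed that two-way quantum communication of zero average rate carries out the centralized Neyman-Pearson test exactly. For positive distributions, the gain in the Stein exponent disappears if the messages are classical, if only one message is sent, or if the length is fixed.

The saving is in average length, or mean photon number. The number of time slots that must be available is still at least linear in $n$, as Theorem 3 shows to be necessary when $E<D(P\|Q)$. The cancellation in (6) also uses noiseless links and exact local operations, and we make no claim about robustness to noise.

Two questions remain open for fixed length. The first is the coefficient of $k$ in Theorem 3. The second is whether Theorem 3(b) holds for arbitrary shared states. Lemma 4 compares a rank with a trace, and we do not know a substitute when the Schmidt coefficients are unequal.

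## Appendix: Proof of Lemma 5

We may assume $h(t_0)\ne0$. Let $G$ be the Green function of $\Omega$, and let $z_j$ be the zeros of $h$ in $\Omega$, counted with multiplicity. Then
$$
-\log|h(t)|=H(t)+\sum_jG(t,z_j),
$$
where $H$ is harmonic and, by the minimum principle, nonnegative. It suffices to show that the mean of each term over the subinterval is at most $C\log(e/\delta)$ times its value at $t_0$.

Fix a convex open neighborhood $\Omega'$ of $\mathcal J$ whose closure lies in $\Omega$. For $H$, and for the terms with $z_j\notin\Omega'$, the bound follows from Harnack's inequality in $\Omega'$.

For $z_j\in\Omega'$, compactness gives $G(t_0,z_j)\ge c>0$. Moreover,
$$
G(t,z_j)\le\log\frac{\operatorname{diam}\Omega}{|t-z_j|}.
$$
The mean of the right side over an interval of length $\delta$ is at most $\log(2e\operatorname{diam}\Omega/\delta)$. ∎
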